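\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Concentration of Measure Lifts the Curse of Dimensionality for Distance Computations on Gaussian Data in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}

We ask how many distance computations exact nearest neighbour search requires when any kind of index is allowed. The space is $\R^d$ with a norm given as a black box. The $n$ datapoints and the query centre are independent standard Gaussian vectors with known coordinates, and all work other than evaluating the norm is free. Let $k\leqslant d$ be the concentration dimension of the space. We take $k$ superlogarithmic and $d$ subpolynomial in $n$.

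We show that for every norm with $d/k=o(\log n/\log d)$, a randomized algorithm finds the nearest neighbour with probability $1-o(1)$ using $n^{o(1)}$ distance computations and no index. This covers every normal L\'evy family of such spaces, although normal concentration is the main hypothesis behind the known linear lower bounds for pivot-based indexes.

Conversely, if $\kappa=\omega(\log n)$ and $\kappa^4\leqslant d$, there is a random norm with $d/k\leqslant\kappa$ for which every index of polynomial size needs $n^{1-o(1)}$ distance computations. So in this setting the curse of dimensionality requires a shortage of concentration, and we determine the shortage needed up to a factor of $\log d$.

\chapter*{Introduction}

Comparing two objects can be hard work. The distance between two images may be the value of a transport problem, and the distance between two networks the value of a combinatorial optimization. Someone who must search a large collection under such a distance will gladly do a good deal of ordinary arithmetic to avoid one comparison. This is why indexes for similarity search are commonly judged by the number of distances they compute.

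By that standard they do badly in high dimension, and the accepted explanation is concentration of measure. Almost all distances are nearly equal, so the triangle inequality excludes almost nothing. Volnyansky \cite{vol} made this a theorem. In a normal L\'evy family whose balls have VC dimension $O(d)$, a pivot-based index with a moderate number of pivots must examine nearly all of an i.i.d.\ dataset. It remained unclear whether the fault lies with the index or with the data. Is concentration an obstacle to every method of search?

We answer this for Gaussian data in normed spaces, counting only evaluations of a black-box norm. The answer is that concentration makes search easy. Under normal concentration, with $d=\omega(\log n)$ and $d=n^{o(1)}$, one algorithm finds the exact nearest neighbour with probability $0.99$ after
\[\exp O\big(\sqrt{\log n\,\log d}\,\big)=n^{o(1)}\]
distance computations, whatever the norm. It uses the coordinates of the points, and it measures distances from the query centre to auxiliary points of its own making. A curse affecting all indexes of polynomial size does exist for some norms. It appears once the concentration dimension is allowed to fall well below $d/\log n$, provided $d=\omega(\log^4n)$.

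Here is the idea. Concentration says that the distance to the query centre varies slowly, and a slowly varying function is close to a polynomial of low degree. A polynomial can be learned from few samples and then used as a filter. The difficulty is that the usual approximation theorems describe typical points, whereas a nearest neighbour lies in a set of measure about $1/n$. Convexity of the norm is what lets us reach such a set.

In Chapter 1, we fix the search problem and the cost model.

In Chapter 2, we define the concentration dimension and bound the rate at which a query ball gains measure.

In Chapter 3, we prove two dimension-free approximation theorems for log-concave measures. These are the analytic core of the work.

In Chapter 4, we deduce that a query ball is captured by one polynomial inequality, and we find the inequality using statistical learning theory.

In Chapter 5, we construct the norms that defeat all indexes. We also show that the positive result does not extend from norms to general metrics.

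In Chapter 6, we state the main result and compare it with earlier work.

\chapter{Similarity search with a black-box norm}

\section{The search problem}

We write $|\cdot|$ for the Euclidean length on $\R^d$ and $\gamma$ for the standard Gaussian measure. The tail of a standard normal variable is $\bar\Phi$. Logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line.

Let $\|\cdot\|$ be any norm on $\R^d$, and let $B(q,r)=\{x:\|x-q\|\leqslant r\}$. The \emph{dataset} $X$ consists of $n$ independent points with law $\gamma$. The \emph{query centre} $q$ is one more such point. The task is to return the $x\in X$ that minimizes $\|q-x\|$. Since the norm is arbitrary, an affine change of variables reduces any known nondegenerate Gaussian distribution to this case.

\section{Indexes and their cost}

\begin{definition}
An \emph{index of size $S$} has two parts. The first is a string of $S$ bits, which may depend in any way on $X$ and on the whole norm. The second is a list of $S$ exact values $\|y\|$, where each $y$ is determined by $X$, the string and the earlier values.

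A \emph{query algorithm of cost $T$} receives the index and the coordinates of $X$ and $q$. It evaluates the norm at no more than $T$ adaptively chosen vectors and returns a datapoint. It may be randomized, and it has no other knowledge of the norm.
\end{definition}

All rules are assumed measurable. A \emph{distance computation} is one evaluation of the norm. As in \cite{vol}, reading the index and all other work are free. Pivot tables, AESA, Orchard's algorithm, metric trees and proximity graphs built on the dataset are indexes of size polynomial in $n$.

The black box matters. If the norm had a short known formula, an algorithm could evaluate it for free. Our question is whether one method can serve a whole class of norms, most of which have no short description.

\chapter{The concentration dimension}

\begin{definition}
Put $M=\int\|x\|\,d\gamma$ and $b=\max_{|x|=1}\|x\|$. The \emph{concentration dimension} of the space is
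\[k=(M/b)^2.\]
\end{definition}

This is the quantity known in geometric analysis as the Dvoretzky dimension \cite{ms}. Since $M\leqslant b\sqrt d$, we have $k\leqslant d$.

To explain the name, normalize the distance to $\rho(x,y)=\|x-y\|/M$. Recall that the concentration function $\alpha(\epsilon)$ is the largest measure that can remain outside the $\epsilon$-neighbourhood of a set of measure at least $1/2$. A sequence of spaces is a \emph{normal L\'evy family} if $\alpha_d(\epsilon)\leqslant C_0e^{-c_0\epsilon^2d}$ for fixed $C_0,c_0>0$.

\begin{lemma}\label{l:alpha}
The concentration function of $(\R^d,\rho,\gamma)$ is $\bar\Phi(\epsilon\sqrt k)$. Hence a sequence of such spaces is a normal L\'evy family if and only if $d/k=O(1)$.
\end{lemma}

\begin{proof}
An $\epsilon$-neighbourhood contains the Euclidean neighbourhood of radius $\epsilon M/b$, so Gaussian isoperimetry gives $\alpha(\epsilon)\leqslant\bar\Phi(\epsilon\sqrt k)$. By duality there is a vector $a$ with $|a|=b$ and $\ip ax\leqslant\|x\|$ for all $x$. The half-space $\ip ax\leqslant0$ attains the bound. For the last assertion use $\bar\Phi(t)\leqslant e^{-t^2/2}$ in one direction, and let $\epsilon\to\infty$ in the other.
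\end{proof}

\section{Examples}

\begin{example}
The ratio $d/k$ is bounded for $\ell_p^d$ with $1\leqslant p\leqslant2$, for the trace norm on square matrices, and for every norm within a constant factor of the Euclidean one. It is also bounded for all $d$-dimensional subspaces of $L_1$, in suitable coordinates \cite{flm}.
\end{example}

\begin{example}
For $\ell_\infty^d$ we have $k=\Theta(\log d)$, so these spaces are far from a normal L\'evy family.
\end{example}

\section{Growth of query balls}

Concentration limits how far distances can spread. In a normed space there is also a limit on how tightly they can bunch, because a ball can be dilated.

\begin{lemma}\label{l:growth}
Let $|q|^2\leqslant2d$ and $F(r)=\gamma(B(q,r))$. Then $\log F$ is concave and $F(M/2)\leqslant e^{-k/8}$. Moreover, if $F(r)=e^{-p}$ then
\[rF'(r)/F(r)\leqslant\sqrt{8pd}.\]
\end{lemma}

\begin{proof}
Concavity is Pr\'ekopa's theorem. The function $x\mapsto\|x-q\|$ is $b$-Lipschitz, and its mean is at least $M$ because $\|x-q\|+\|x+q\|\geqslant2\|x\|$. Gaussian concentration gives $F(M/2)\leqslant e^{-M^2/(8b^2)}$.

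Next differentiate
\[F(r)=(2\pi)^{-d/2}r^d\int_{\|y\|\leqslant1}e^{-|q+ry|^2/2}\,dy.\]
We find that $rF'/F$ is the mean of $\xi(x)=d-|x|^2+\ip xq$ conditioned on $B=B(q,r)$. For $\theta>0$,
\[\int e^{\theta\xi}d\gamma=e^{\theta d}(1+2\theta)^{-d/2}\exp\frac{\theta^2|q|^2}{2(1+2\theta)}\leqslant e^{2\theta^2d}.\]
By Jensen's inequality, $\theta\,\E(\xi\mid B)\leqslant p+2\theta^2d$. Take $\theta=\sqrt{p/(2d)}$.
\end{proof}

\chapter{Polynomials and log-concave measures}

Let $\mathcal P_K$ be the space of polynomials of degree at most $K$ on $\R^d$. A probability density $e^{-V}$, with $V$ finite, is \emph{$\lambda$-strongly log-concave} if $V-\lambda|x|^2/2$ is convex. Such a measure satisfies the Poincar\'e inequality
\[\mathrm{Var}\,\varphi\leqslant\lambda^{-1}\E|\nabla\varphi|^2.\]
In particular its covariance matrix is at most $\lambda^{-1}\mathrm{Id}$. Each of its central moments is bounded in terms of $\lambda$ and $d$ alone. A reference for these facts, and for the semigroup identities quoted below, is \cite{bgl}. Matrices are measured in the Hilbert--Schmidt norm $|\cdot|_{\mathrm{HS}}$.

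\section{Approximation in mean square}

For $\nu=\gamma$ the next theorem follows at once from the Hermite expansion. We need it for measures that live far out in the tail of $\gamma$, where no explicit expansion is available. The proof builds on the monotonicity formula of Klartag and Putterman \cite{kp}.

\begin{theorem}\label{t:jackson}
Let $\nu$ be $1$-strongly log-concave, and let $g$ be a $C^1$ function such that $g$ and $\nabla g$ have polynomial growth. Then
\[\min_{P\in\mathcal P_K}\int(g-P)^2d\nu\leqslant\frac4{K+2}\int|\nabla g|^2d\nu.\]
\end{theorem}

\begin{proof}
Let $\varphi$ be $g$ minus its orthogonal projection onto $\mathcal P_K$ in $L^2(\nu)$. We may assume $\varphi\ne0$.

Take independent $Y\sim\nu$ and $Z\sim\gamma$. For $s>0$ let $p_s=e^{-V_s}$ be the density of $Y+\sqrt sZ$, and set
\[\varphi_s(y)=\E\big(\varphi(Y)\mid Y+\sqrt sZ=y\big).\]
Define $g_s$ in the same way, and put
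\[A(s)=\int\varphi_s^2\,p_s,\qquad B(s)=\int|\nabla\varphi_s|^2p_s.\]
Gaussian convolution is injective, so $A(s)>0$.

The conditional law of $Y$ is $(1+1/s)$-strongly log-concave. Write $\Cov_y$ for covariance under it. Differentiation gives
\[\nabla^2V_s=s^{-1}\mathrm{Id}-s^{-2}\Cov_y(Y),\qquad\nabla g_s=s^{-1}\Cov_y(g(Y),Y).\]
The Poincar\'e and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{e:basic}
\nabla^2V_s\geqslant\frac{\mathrm{Id}}{1+s},\qquad
\int|\nabla g_s|^2p_s\leqslant\frac1{(1+s)^2}\int|\nabla g|^2d\nu.
\end{equation}
The conditional mean of $Y$ is Lipschitz in $y$, and the conditional central moments are bounded. So all derivatives of $\varphi_s$, $g_s$ and $V_s$ grow polynomially, while $p_s$ has Gaussian decay, locally uniformly in $s>0$. This justifies the differentiations and integrations by parts below.

\emph{Step 1: $(1+s)B/A$ is nonincreasing.}
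Both $p_s$ and $\varphi_sp_s$ solve $\partial_sw=\frac12\Delta w$. Hence $\partial_s\varphi_s=\mathcal D\varphi_s$, where $\mathcal D=\frac12\Delta-\ip{\nabla V_s}{\nabla}$. The operator $L=\Delta-\ip{\nabla V_s}{\nabla}$ satisfies $\int(Lf)p_s=0$, so
\[\frac d{ds}\int f_s\,p_s=\int(\partial_sf_s-\mathcal Df_s)\,p_s.\]
Applying this to $\varphi_s^2$ and to $|\nabla\varphi_s|^2$ gives $A'=-B$ and
\[B'=-\int\Big(|\nabla^2\varphi_s|_{\mathrm{HS}}^2+2\ip{\nabla^2V_s\nabla\varphi_s}{\nabla\varphi_s}\Big)p_s.\]
By Bochner's identity the last equation reads
\[B'=-\int(L\varphi_s)^2p_s-\int\ip{\nabla^2V_s\nabla\varphi_s}{\nabla\varphi_s}p_s.\]
Since $B=-\int\varphi_s(L\varphi_s)p_s$, the first integral is at least $B^2/A$. By \eqref{e:basic} the second is at least $B/(1+s)$. Thus $(B/A)'\leqslant-(B/A)/(1+s)$, as claimed.

\emph{Step 2: $A(s)=O(s^{-K-1})$ as $s\to\infty$.}
In this step constants may depend on $\nu$, $\varphi$, $K$ and $d$. Put $\epsilon=s^{-1/2}\leqslant1/10$ and $w_\epsilon(x,y)=\exp(\epsilon\ip xy-\epsilon^2|x|^2/2)$. Rescaling the observation to $\epsilon Y+Z$ shows that
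\[A(s)=\int\frac{\big(\E\,\varphi(Y)w_\epsilon(Y,y)\big)^2}{\E\,w_\epsilon(Y,y)}\,d\gamma(y).\]
By Jensen's inequality the denominator is at least $ce^{-C|y|}$. The Taylor polynomial of $w_\epsilon$ of order $K$ in $\epsilon$ has degree at most $K$ in $x$, so it is orthogonal to $\varphi$. The remainder is at most $C\epsilon^{K+1}e^{(|x|^2+|y|^2)/10}$ in absolute value. The numerator is therefore at most $C\epsilon^{2K+2}e^{|y|^2/5}$, and the claim follows.

\emph{Step 3: decay at all times.}
We have $(\log A)'=-B/A$. If $(1+s)B/A$ were below $K+1$ at some time, Step 1 would force $A$ to decay more slowly than Step 2 allows. Hence $(1+s)B/A\geqslant K+1$ for all $s>0$, and
\[A(s)\leqslant(1+s)^{-K-1}\int\varphi^2d\nu.\]
The constants of Step 2 have now disappeared. Integrating by parts, with $B=-A'$,
\begin{equation}\label{e:weight}
\int_0^\infty(1+s)^{K/2}B(s)\,ds\leqslant\Big(1+\frac{K/2}{K/2+1}\Big)\int\varphi^2d\nu\leqslant2\int\varphi^2d\nu.
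\end{equation}

\emph{Step 4: conclusion.}
The function $s\mapsto\int\varphi_sg_sp_s$ tends to $0$ at infinity. As $s\to0$ it tends to $\int\varphi g\,d\nu=\int\varphi^2d\nu$, by the conditional Poincar\'e inequality. As in Step 1, its derivative is $-\int\ip{\nabla\varphi_s}{\nabla g_s}p_s$. So \eqref{e:basic} gives
\[\int\varphi^2d\nu\leqslant\Big(\int|\nabla g|^2d\nu\Big)^{1/2}\int_0^\infty\frac{\sqrt{B(s)}}{1+s}\,ds.\]
Apply Cauchy--Schwarz to the last integral, using \eqref{e:weight} and $\int_0^\infty(1+s)^{-2-K/2}ds=2/(K+2)$.
\end{proof}

\section{Approximation in entropy}

Theorem \ref{t:jackson} controls a polynomial only where $\nu$ lives. A filter must also reject points elsewhere. We obtain both properties by approximating the gradient of the log-density along the whole path from $\nu$ to $\gamma$. The functional used at each time is that of score matching \cite{hyv}.

\begin{theorem}\label{t:entropy}
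Let $\nu=h\gamma$ be a probability measure such that $-\log h$ is convex and $\Lambda$-Lipschitz, with $\Lambda>0$. For each integer $K\geqslant1$ there is $P\in\mathcal P_{2K}$ with
\[\int e^Pd\gamma\leqslant1\qquad\text{and}\qquad\int(\log h-P)\,d\nu\leqslant\frac{2\Lambda^2}K.\]
\end{theorem}

\begin{proof}
Let $\mathcal T_t$ be the Ornstein--Uhlenbeck semigroup. For a probability density $f$ with respect to $\gamma$, write $f_t=\mathcal T_tf$ and $I_f(t)=\int|\nabla\log f_t|^2f_t\,d\gamma$. De Bruijn's identity says that
\[\int f\log f\,d\gamma=\int_0^\infty I_f(t)\,dt.\]
We use it for $f=h$ and for bounded $f$.

Put $\nu_t=h_t\gamma$ and $u_t=\nabla\log h_t$. Then $|u_t|\leqslant\Lambda e^{-t}$, and $\nabla u_t$ is bounded for each $t>0$. The Bakry--\'Emery identity $I_h'=-2I_h-2\int|\nabla u_t|_{\mathrm{HS}}^2d\nu_t$ gives
\[\int_0^\infty\!\!\int|\nabla u_t|_{\mathrm{HS}}^2\,d\nu_t\,dt\leqslant\Lambda^2/2.\]
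By Pr\'ekopa's theorem $h_t$ is log-concave, so $\nu_t$ is $1$-strongly log-concave. Let $v_t$ be the projection of $u_t$ onto $\mathcal P_K$ in $L^2(\nu_t)$, taken coordinate by coordinate. Its coefficients are continuous in $t>0$. By Theorem \ref{t:jackson},
\begin{equation}\label{e:score}
\int_0^\infty\!\!\int|u_t-v_t|^2d\nu_t\,dt\leqslant\frac{2\Lambda^2}{K+2}.
\end{equation}

For small $\epsilon>0$ define
\[Q_t=2\big(\ip x{v_t}-\operatorname{div}v_t\big)-|v_t|^2,\qquad P=\int_\epsilon^{1/\epsilon}\mathcal T_tQ_t\,dt.\]
The semigroup does not raise degrees, so $P\in\mathcal P_{2K}$. Self-adjointness and Gaussian integration by parts give
\begin{equation}\label{e:dual}
\int Pf\,d\gamma=\int_\epsilon^{1/\epsilon}\Big(I_f(t)-\int|\nabla\log f_t-v_t|^2f_t\,d\gamma\Big)dt.
\end{equation}
The right side is at most $\int f\log f\,d\gamma$. Take $f$ proportional to $e^P$ on $\{|x|\leqslant R\}$ and zero elsewhere. The inequality becomes $\int_{|x|\leqslant R}e^Pd\gamma\leqslant1$, and letting $R\to\infty$ proves the first assertion.

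For the second, put $f=h$ in \eqref{e:dual}, use \eqref{e:score}, and take $\epsilon$ small enough.
\end{proof}

\chapter{Learning a query ball}

Throughout this chapter $\kappa$ is any number with $\kappa\geqslant d/k$. A \emph{filter of degree $2K$} is a set $\{x:P(x)\geqslant0\}$ with $P\in\mathcal P_{2K}$.

\section{A good filter exists}

\begin{theorem}\label{t:filter}
Let $|q|^2\leqslant2d$, and let $B=B(q,r)$ have measure $e^{-p}$ with $p\leqslant k/8$. For every $K\geqslant1$ and $0<\eta<1$ there is a filter $A$ of degree $2K$ such that
\[\gamma(A\mid B)\geqslant1-\eta,\qquad\gamma(A)\leqslant\gamma(B)\exp\frac{3+512\kappa p/K}\eta.\]
\end{theorem}

For instance, suppose $\kappa$ is bounded and $k\geqslant8\log n$. Then $99\%$ of a ball of measure $1/n$ lies in a filter of measure $O(n^{-0.99})$, whose degree depends on neither $n$ nor $d$.

\begin{proof}
By Lemma \ref{l:growth} we have $r\geqslant M/2$. With $\lambda=4\sqrt{8pd}/M$, the same lemma gives $F(r+t)\leqslant F(r)e^{\lambda t/2}$ for $t\geqslant0$. Soften the boundary of the ball by setting
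\[h(x)=Z^{-1}\exp\big(-\lambda(\|x-q\|-r)_+\big),\]
where the normalizing constant satisfies
\[Z=\int_0^\infty\lambda e^{-\lambda t}F(r+t)\,dt\leqslant2e^{-p}.\]
On $B$ we have $h\geqslant e^p/2$, so $\gamma(\,\cdot\mid B)\leqslant2\nu$ for $\nu=h\gamma$.

The function $-\log h$ is convex and $\Lambda$-Lipschitz, with $\Lambda^2=\lambda^2b^2\leqslant128\kappa p$. Take $P$ from Theorem \ref{t:entropy} and put $\psi=\log h-P$. Since $\int\psi_-\,d\nu\leqslant\int e^{-\psi}d\nu\leqslant1$, we get
\[\int\psi_+\,d\nu\leqslant1+256\kappa p/K.\]

Let $a=(2+512\kappa p/K)/\eta$ and $A=\{P\geqslant p-\log2-a\}$. On $B\setminus A$ we have $\psi>a$. Markov's inequality then gives $\gamma(B\setminus A\mid B)\leqslant2\nu(\psi>a)\leqslant\eta$. Finally, $\int e^Pd\gamma\leqslant1$ gives $\gamma(A)\leqslant2e^{a-p}$.
\end{proof}

\section{Finding the filter}

We use two standard results.
\begin{itemize}
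\item \emph{Sampling} \cite{kls}. Suppose a convex body in $\R^D$ contains a known unit ball and lies in the concentric ball of radius $R$. Then $(DR/\epsilon)^{O(1)}$ membership tests suffice to draw a point whose law is within $\epsilon$ of uniform in total variation.
\item \emph{Uniform convergence} \cite[Chapters 12 and 13]{dgl}. Filters of degree $2K$ have VC dimension at most $\dim\mathcal P_{2K}\leqslant(d+1)^{2K}$. Take $J=\lceil C(d+1)^{2K}\delta^{-5}\rceil$ independent points from any distribution. With probability at least $1-\delta$, the empirical measure of every filter is within $\delta^2$ of its true measure.
\end{itemize}

\begin{lemma}\label{l:sample}
Let $B$ be as in Theorem \ref{t:filter}, and let $k\geqslant4$. Then $(d/\epsilon)^{O(1)}$ distance computations suffice to draw a point whose law is within $\epsilon$ of $\gamma(\,\cdot\mid B)$.
\end{lemma}

\begin{proof}
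The ball $B$ contains the Euclidean ball about $q$ of radius $r/b\geqslant\sqrt k/2\geqslant1$. For an integer $H\geqslant8d$, consider the convex body
\[\{(x,z)\in\R^d\times\R^H:\ x\in B,\ |x|^2+|z|^2\leqslant H\}.\]
It contains the unit ball about $(q,0)$ and has diameter at most $2\sqrt H$. One distance computation tests membership.

The $x$-coordinate of a uniform point has density proportional to $(1-|x|^2/H)_+^{H/2}$ on $B$. The ratio of this function to $e^{-|x|^2/2}$ lies between $1-|x|^4/H$ and $1$. So this law is within $\E(|x|^4\mid B)/H$ of $\gamma(\,\cdot\mid B)$.

Since $\gamma(B)\geqslant e^{-d}$, H\"older's inequality gives $\E(|x|^4\mid B)\leqslant e(\int|x|^{4d}d\gamma)^{1/d}\leqslant Cd^2$. Take $H=\lceil Cd^2/\epsilon\rceil$ and apply the sampling result.
\end{proof}

The algorithm needs only $n$, $d$, $\kappa$ and an error parameter $\delta$. Set
\[K=\Big\lceil\sqrt{\kappa\log n/\log d}\,\Big\rceil,\qquad\Gamma=\exp\frac{3+512\kappa(\log n)/K}{\delta^2}.\]
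Compute $\|q\|$. For each radius $r_j=\frac13\|q\|(1+1/d)^j$ with $0\leqslant j\leqslant4d$, do the following.
\begin{enumerate}
\item Run the procedure of Lemma \ref{l:sample} for $B(q,r_j)$ independently $J$ times, with $\epsilon=\delta/J$. A run that exceeds its allowance of distance computations is stopped and returns $q$.
\item Among the filters of degree $2K$ containing at least a fraction $1-2\delta^2$ of these points, choose one, $A_j$, whose Gaussian measure is within $1/n$ of the infimum.
\item If $A_j$ contains at most $4\Gamma/\delta^2$ datapoints, compute their distances to $q$.
\end{enumerate}
Return the nearest datapoint examined, or any datapoint if none was examined.

\begin{theorem}\label{t:upper}
Let $d\leqslant n$ and $6/n\leqslant\delta<1$. For every norm with $k\geqslant8\log n$ and $d/k\leqslant\kappa$, the algorithm returns the nearest neighbour with probability at least $1-14\delta$. Its cost is at most
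\[\exp\Big(C\delta^{-2}\sqrt{\kappa\log n\,\log d}\Big).\]
\end{theorem}

\begin{proof}
The cost is at most $1+(4d+1)\big((dJ/\delta)^C+4\Gamma/\delta^2\big)$, which has the stated form by the choice of $K$.

Except with probability $e^{-d/8}+2e^{-k/8}\leqslant3/n\leqslant\delta$, we have $|q|^2\leqslant2d$ and $M/2\leqslant\|q\|\leqslant3M/2$. Fix such a $q$. Then $r_0\leqslant M/2$, so $F(r_0)\leqslant1/n$. Also $r_{4d}\geqslant\|q\|+2M$, so $F(r_{4d})\geqslant1/2$. Wherever $F\geqslant1/n$, Lemma \ref{l:growth} gives $rF'/F\leqslant d$. Hence one of the balls $B=B(q,r_j)$ satisfies
\[\frac1{\delta n}\leqslant\gamma(B)\leqslant\frac e{\delta n}.\]
We follow only this $j$.

At the price of $\delta$ in probability, we may treat the $J$ points as exact samples from $\gamma(\,\cdot\mid B)$. At the price of another $\delta$, uniform convergence holds. The filter of Theorem \ref{t:filter} with $\eta=\delta^2$ is then eligible in step 2. Consequently
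\[\gamma(A_j)\leqslant\frac{e\Gamma}{\delta n}+\frac1n\leqslant\frac{4\Gamma}{\delta n},\qquad\gamma(B\setminus A_j)\leqslant3\delta^2\gamma(B)\leqslant\frac{9\delta}n.\]

Neither $B$ nor $A_j$ depends on $X$. The ball $B$ misses $X$ with probability at most $e^{-1/\delta}\leqslant\delta$. The set $B\setminus A_j$ meets $X$ with probability at most $9\delta$. Step 3 is skipped with probability at most $\delta$, by Markov's inequality. If none of these happens, the nearest neighbour lies in $A_j$ and is examined. The failure probabilities add up to $14\delta$.
\end{proof}

\chapter{Spaces that cannot be indexed}

\section{Removing the index}

The bits of an index may depend on the distance function in any way. We remove them by a device familiar from time--space tradeoffs in cryptography \cite{ik,cglq}.

Fix $X$, and let the distance function be random. For a string $s\in\{0,1\}^S$, let $w_s$ be the probability, given the distance function, that the algorithm achieves some goal on a fresh query when it is handed $s$. For every integer $g\geqslant1$,
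\begin{equation}\label{e:advice}
\E\max_sw_s\leqslant\Big(\sum_s\E\,w_s^g\Big)^{1/g}\leqslant2^{S/g}\max_s\big(\E\,w_s^g\big)^{1/g}.
\end{equation}
Here $\E\,w_s^g$ is the probability of achieving the goal in each of $g$ rounds, with independent queries and a \emph{fixed} string. So it suffices to bound the chance of success in one round, given all that was seen before. The stored distances count as $S$ evaluations made before the first round.

\section{A random norm}

Let $n\to\infty$, and suppose that
\begin{equation}\label{e:regime}
\kappa=\omega(\log n),\qquad\kappa^4\leqslant d,\qquad S\geqslant n,\qquad\log S=o(\kappa).
\end{equation}
Put
\[m=\lceil\log n\rceil,\quad d'=\lfloor d/m\rfloor,\quad N=S^{100},\quad\ell=\log N,\quad\tau=\sqrt{\kappa/(32d)}.\]
Eventually $m\leqslant\ell=o(\kappa)$ and $d'\geqslant\kappa^3$. From $y\in\R^d$ we take $m$ disjoint blocks of coordinates $y^1,\dots,y^m\in\R^{d'}$.

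Let $\mu$ be $N$ times the standard Gaussian measure on $\R^{d'}$. Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes of intensity $\mu$. For $0<u\leqslant10m$ define $z(u)$ by $2N\bar\Phi(z(u))=u$. Put $z_0=z(10m)$, so that $z_0^2=(2-o(1))\ell$. The norm is
\begin{equation}\label{e:norm}
\|y\|=|y|+\tau\sum_{i=1}^m\phi_i(y^i),\qquad\phi_i(v)=\max\Big\{z_0|v|,\ \max_{a\in\Pi_i}|\ip av|\Big\}.
\end{equation}

With probability $1-o(1)$, every point of every $\Pi_i$ has length at most $\sqrt{2d'}$, since the expected number of exceptions is at most $mNe^{-d'/8}$. In that case $b\leqslant1+\tau\sqrt{2d}\leqslant\sqrt\kappa/2$. Also $M\geqslant\sqrt d/2$. Hence
\[\Pr(d/k\leqslant\kappa)\to1.\]

For $v\ne0$, the value $\phi_i(v)$ depends only on the points of $\Pi_i$ in the \emph{cap}
\[\mathcal C(v)=\{a:|\ip av|>z_0|v|\},\qquad\mu(\mathcal C(v))=10m.\]
Call two vectors \emph{separated} if the cosine of their angle is at most $0.6$ in absolute value. For separated unit vectors $v,v'$, a point of both caps has $|\ip a{v\pm v'}|>2z_0$ for one choice of sign, and $|v\pm v'|^2\leqslant3.2$. Therefore separated vectors satisfy
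\begin{equation}\label{e:overlap}
\mu(\mathcal C(v)\cap\mathcal C(v'))\leqslant2Ne^{-5z_0^2/8}\leqslant N^{-1/5}=S^{-20}.
\end{equation}

Call $X$ \emph{regular} if $\big||x^i|^2-d'\big|$ and $|\ip{x^i}{\tilde x^i}|$ are at most $d'/100$ for all blocks $i$ and all distinct $x,\tilde x\in X$. This has probability $1-o(1)$. For regular $X$, Gaussian tail bounds show that $(q-x)^i$ and $(q-\tilde x)^i$ are separated except with probability $Ce^{-cd'}$. The same holds for $(q-x)^i$ and $(\tilde q-x)^i$, where $\tilde q$ is an independent copy of $q$. In both cases the cosine is close to $1/2$.

The nearest neighbour is decided by the unpredictable part of the norm, which we measure by the \emph{score}
\[\sigma(y)=\sum_{i=1}^m\phi_i(y^i)/|y^i|.\]
For any fixed $y$ with nonzero blocks, the terms are independent and distributed as $z(\min\{U_i,10m\})$, where the $U_i$ are standard exponential variables. Let $G$ be the distribution function of their sum.

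\begin{lemma}\label{l:score}
There is a deterministic threshold $t^*$ with $G(t^*)\leqslant n^{-1+o(1)}$ such that, with probability $1-o(1)$, the nearest neighbour $x^*$ has $\sigma(q-x^*)\leqslant t^*$.
\end{lemma}

\begin{proof}
The only atom of $G$ is at its left endpoint and has mass $e^{-10m^2}$. So we can choose $t$ with $G(t)=(\log n)/n$. A term of the score exceeds $2\sqrt\ell$ with probability at most $1/N$, and hence $t\leqslant2m\sqrt\ell$.

Condition on $X$ and $q$. With probability $1-o(1)$, the vectors $(q-x)^i$ in each block are pairwise separated. Two scores can then be made independent by resampling the overlaps of their caps for one of them. By \eqref{e:overlap}, this changes that score with probability at most $2mS^{-20}$. So the number of $x\in X$ with $\sigma(q-x)\leqslant t$ has mean $\log n$ and variance at most $\log n+o(1)$. By Chebyshev's inequality, such an $x$ exists with probability $1-o(1)$.

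Also with probability $1-o(1)$, every $|q-x|$ is within $C\sqrt m$ of $\sqrt{2d}$, and every $|(q-x)^i|$ is within $C\sqrt m$ of $\sqrt{2d'}$. The latter is a relative error of $O(m/\sqrt d)$. Insert these estimates in $\|q-x^*\|\leqslant\|q-x\|$ and divide by $\tau\sqrt{2d'}=\Theta(\sqrt{\kappa/m})$. We obtain
\[\sigma(q-x^*)\leqslant t^*:=t+Cm\Big(\frac{m\sqrt\ell}{\sqrt d}+\frac1{\sqrt\kappa}\Big).\]

It remains to bound $G(t^*)$. By \eqref{e:regime}, the number $\theta=3\sqrt\ell\,(t^*-t)/m$ tends to $0$. Except with probability $(5e^{-4})^m+m/N=O(n^{-2})$, we have $\sum U_i\leqslant5m$ and $z(U_i)\leqslant2\sqrt\ell$ for all $i$. On this event the inequality $-(\log\bar\Phi)'(z)\leqslant z+1$ gives
\[z(e^\theta U_i)\leqslant z(U_i)-\frac\theta{3\sqrt\ell}.\]
If the score is also at most $t^*$, then $e^\theta U$ lies in the set
\[\Big\{u:\ \sum u_i\leqslant10m,\ \sum z(u_i)\leqslant t\Big\}.\]
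On this set the density of $e^\theta U$ is at most $e^{10\theta m}$ times that of $U$. Thus $G(t^*)\leqslant e^{10\theta m}G(t)+O(n^{-2})=n^{-1+o(1)}$.
\end{proof}

\section{The lower bound}

\begin{theorem}\label{t:lower}
Assume \eqref{e:regime} and fix $\varepsilon>0$. For the random norm \eqref{e:norm}, any query algorithm of cost $T\leqslant n^{1-\varepsilon}$, with any index of size $S$, finds the nearest neighbour with probability $o(1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:score}, it is enough to bound the probability of returning an $x$ with $\sigma(q-x)\leqslant t^*$. Fix a regular $X$ and apply \eqref{e:advice} to this goal, with $g=S$.

Whenever the norm is evaluated at $y$, we reveal $\Pi_i$ on the whole cap $\mathcal C(y^i)$, for every $i$. At the end of each round we also evaluate the distance to the returned point, so that the outcome of the round is known. Let $H_i$ be the region of block $i$ revealed so far. At all times
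\[\mu(H_i)\leqslant10mS(T+2)\leqslant S^3.\]
Each newly revealed region is chosen on the basis of the past. So, given the past, the processes outside the $H_i$ remain independent Poisson processes of intensity $\mu$.

Consider a new round with centre $q$. Define the \emph{exposure} of $x\in X$ by
\[\chi(x)=\sum_i\mu\big(\mathcal C((q-x)^i)\cap H_i\big).\]

We first show that exposures start small. Fix $x$ and $i$, and let $\pi(a)$ be the probability over $q$ that $a\in\mathcal C((q-x)^i)$. Then $\int\pi^2d\mu$ is the expected overlap of the caps belonging to two independent queries. It is at most $S^{-20}+Cme^{-cd'}\leqslant2S^{-20}$. By Cauchy--Schwarz, $\int_{H_i}\pi\,d\mu\leqslant2S^{-8}$.

Hence, with probability $1-o(1)$ uniformly in the past, the round starts with $\sum_x\chi(x)\leqslant1$ and with the vectors $(q-x)^i$ in each block pairwise separated. Assume this from now on.

Say that $x$ is \emph{opened} by the evaluation that first takes $\chi(x)$ above $1$. Which points an evaluation opens is known before its result is revealed. The returned point is opened by the end of the round. The round reveals total mass at most $10m^2(T+1)$, so by \eqref{e:overlap} the final exposures add up to at most
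\[1+10m^2(T+1)+mn^2S^{-20}\leqslant12m^2(T+1).\]
This bounds the number of points opened.

Now condition on the past just before $x$ is opened. Deleting Poisson points can only lower its score. So the conditional probability that $\sigma(q-x)\leqslant t^*$ is at most what it would be for fresh processes conditioned to have no points in the exposed parts of its caps. That conditioning event has probability $e^{-\chi(x)}\geqslant1/e$. The conditional probability is therefore at most $eG(t^*)$.

Summing over the opened points, the round succeeds with conditional probability at most
\[o(1)+12e\,m^2(T+1)\,G(t^*)=o(1).\]
By \eqref{e:advice}, the index can at most double this bound.
\end{proof}

\section{Metrics that are not norms}

One may wonder whether normal concentration makes search easy in every metric space. It does not, even if balls have small VC dimension. In the next theorem, indexes and query algorithms are defined as before, with evaluations of the metric in place of the norm.

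\begin{theorem}\label{t:metric}
Let $d=\omega(\log n)$ and $\log S=o(d)$. There are random metrics on the uniformly distributed cubes $\{0,1\}^d$ that form a normal L\'evy family, have balls of VC dimension at most $2d$, and have the following property. On i.i.d.\ data and queries, any algorithm of cost $T$ with an index of size $S$ succeeds with probability at most $T/n+o(1)$.
\end{theorem}

\begin{proof}
Let $h$ be the normalized Hamming distance. Give each unordered pair an independent label $\xi(x,y)$, uniform in $[0,1/d]$, and put
\[\rho(x,y)=\min\{4h(x,y),\ 1+\xi(x,y)\}.\]
This is a metric. If two sides of a triangle both equal $4h$, the triangle inequality is inherited from $h$. Otherwise, for distinct vertices, their sum is at least $1+1/d$.

Normal concentration follows from that of the Hamming cube, since $\rho\leqslant4h$. There are at most $4^d$ distinct closed balls, which bounds the VC dimension.

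With probability $1-o(1)$, the datapoints are distinct and $h(q,x)>1/3$ for all $x\in X$. The task is then to minimize $\xi(q,x)$. We may assume $T\leqslant n$ and $S\geqslant1$. Apply \eqref{e:advice} to this goal with $g=Sd$. Reveal the label of each evaluated pair, and reveal all $\xi(q,x)$ for $x\in X$ at the end of each round.

Only $2^{o(d)}$ points ever occur in $X$ or in a revealed pair. So a new $q$ avoids them with probability $1-o(1)$, and its $n$ labels are then fresh. By symmetry, the smallest of them is inspected or guessed with probability at most $(T+1)/n$. Finally $2^{S/g}\to1$.
\end{proof}

\chapter{Linking concentration and cost}

We can now put the two sides together. Three points about their scope should be kept in view.
\begin{itemize}
\item Cost means distance computations. Our algorithm tests every datapoint against its filters, and we make no claim about the time needed to choose them.
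\item The algorithm may err with small probability. It does not certify its answer.
\item The upper bound holds for every norm in its range, while the lower bound holds for some norms in its range. A particular norm with little concentration may still be easy.
\end{itemize}

\section{Main result}

\begin{theorem}
Consider exact nearest neighbour search among $n$ i.i.d.\ standard Gaussian points in $\R^d$, with an independent standard Gaussian query centre and a black-box norm of concentration dimension $k$. Let $n\to\infty$, and let $\kappa=\kappa(n)\geqslant1$.
\begin{enumerate}
\item Suppose $\kappa=o(\log n/\log d)$. There is one randomized algorithm, using no index, that has cost $n^{o(1)}$ and succeeds with probability $1-o(1)$ for every norm with $d/k\leqslant\kappa$ and $k\geqslant8\log n$.
\item In particular, if $d=\omega(\log n)$ and $d=n^{o(1)}$, then cost $n^{o(1)}$ suffices in every normal L\'evy family of such spaces.
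\item Suppose $\kappa=\omega(\log n)$ and $\kappa^4\leqslant d$, and fix $\varepsilon>0$. For every method of building an index of size $e^{o(\kappa)}$ and every query algorithm of cost $n^{1-\varepsilon}$, there are norms with $d/k\leqslant\kappa$ on which the probability of success tends to $0$. This includes all indexes of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $\beta=\kappa\log d/\log n$, so that $\beta\to0$. Apply Theorem \ref{t:upper} with $\delta=\beta^{1/8}$. The cost is at most $n^{C\beta^{1/4}}$. The second part follows from the first and Lemma \ref{l:alpha}. For the third, enlarge the index size to at least $n$, apply Theorem \ref{t:lower}, and average over the norms \eqref{e:norm} that satisfy $d/k\leqslant\kappa$.
\end{proof}

Earlier lower bounds for random data in this cost model concern particular kinds of index. Volnyansky \cite{vol} and Volnyansky and Pestov \cite{vp} obtained linear bounds for pivot tables, and Pestov \cite{pes} obtained $\Omega(n^{1/4})$ for metric trees. All three arguments rest on normal concentration together with a VC hypothesis. Recently Bazzani and Dasgupta \cite{bd} proved that $k$-d trees also degenerate on random data of high dimension. Part 2 shows that, for Gaussian data in normed spaces, no polynomial lower bound of this kind can hold for all methods under normal concentration. Part 3 gives a nearly linear bound that does hold for all methods, under a slightly weaker degree of concentration.

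Known upper bounds for general distances have a different scope. Farag\'o, Linder and Lugosi \cite{fll} achieve a bounded expected number of distance computations in fixed dimension. Krauthgamer and Lee \cite{kl} characterize worst-case black-box approximate search by the doubling dimension, on which the cost depends exponentially. Andoni, Naor, Nikolov, Razenshteyn and Waingarten \cite{annrw} treat arbitrary norms in high dimension with sublinear query time, but their approximation factor grows with $d$. For polynomial running time in $d$, rather than distance computations, the curse of dimensionality conjecture \cite{ind} remains open and is supported by conditional lower bounds such as those of \cite{ggks}. Our results neither prove nor refute it.

The use of low-degree polynomials to learn convex sets under the Gaussian measure goes back to Klivans, O'Donnell and Servedio \cite{kos}. Their error is additive and their degree grows like $\sqrt d$, while Theorem \ref{t:filter} treats sets of measure $1/n$ with a degree governed by $d/k$. Polynomial approximation of Lipschitz functions under log-concave measures is studied by Bizeul and Klartag \cite{bk}. Polynomial approximation of scores along a diffusion was used by Gatmiry, Kelner and Lee \cite{gkl} to learn Gaussian mixtures.

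Two questions remain. We do not know what happens when $d/k$ lies between $\log n/\log d$ and $\log n$. For polylogarithmic $d$ this gap is a factor of order $\log\log n$. We also do not know whether the upper bound holds for arbitrary norms when the data are uniform on a sphere or a cube, since our proof uses the strong log-concavity of the Gaussian measure.

\begin{thebibliography}{99}

\bibitem{annrw} A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. H\"older homeomorphisms and approximate nearest neighbors. \emph{Proc. FOCS}, 2018.

\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bd} M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with $k$-d trees. arXiv:2605.11313, 2026.

\bibitem{bk} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

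\bibitem{cglq} K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. \emph{Proc. FOCS}, 2020.

\bibitem{dgl} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{fll} A. Farag\'o, T. Linder and G. Lugosi. Fast nearest-neighbor search in dissimilarity spaces. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 15, 1993.

\bibitem{flm} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.

\bibitem{ggks} K. Gajulapalli, A. Golovnev, S. King and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

\bibitem{gkl} K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.

\bibitem{hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

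\bibitem{ik} R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. \emph{Proc. APPROX-RANDOM}, 2010.

\bibitem{ind} P. Indyk. Nearest neighbors in high-dimensional spaces. In \emph{Handbook of Discrete and Computational Geometry}, 2nd edition, CRC Press, 2004.

\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.

\bibitem{kp} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 2023.

\bibitem{kos} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{Proc. FOCS}, 2008.

\bibitem{kl} R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. \emph{Theoret. Comput. Sci.} 348, 2005.

\bibitem{ms} V. Milman and G. Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.

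\bibitem{pes} V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. \emph{Algorithmica} 66, 2013. arXiv:0812.0146.

\bibitem{vol} I. Volnyansky. \emph{Curse of Dimensionality in the Application of Pivot-based Indexes to the Similarity Search Problem}. M.Sc. thesis, University of Ottawa, 2009. arXiv:0905.2141.

\bibitem{vp} I. Volnyansky and V. Pestov. Curse of dimensionality in pivot-based indexes. \emph{Proc. SISAP}, 2009. arXiv:0906.0391.

\end{thebibliography}
\end{document}
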